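\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\tow}{\mathbin{\uparrow\uparrow}}
\DeclareMathOperator{\Ack}{Ack}

\title{On the Length of Hilbert Chains Generated by Polynomial Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
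Li, Zhan, Chen, Lu, Wu and Katoen decide the termination of multi-path polynomial programs (MPPs) with equality guards by computing an ascending chain of ideals. They bound its length by the Ackermannian function that governs arbitrary Hilbert chains. We prove that programs cannot generate chains that long. For every MPP in $d$ variables with coefficients in a field or in $\Z$, the length is bounded by a tower of exponentials of height $2d+4$, whose base is elementary in the size of the program. The assignments are arbitrary, the bound holds for the ideals and not only for their radicals, and a height linear in $d$ is necessary. For one path we obtain a nonlinear analogue of the Cayley--Hamilton theorem, valid over every commutative ring, with a primitive recursive bound on the order. We then determine where Ackermannian behaviour does occur. The running time on terminating inputs has a primitive recursive bound, independent of the input and of the ring of values, if the program has one path or the ring is an integral domain. With two paths, over the rings $\Z/n\Z$, it can be Ackermannian.
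\end{abstract}

\section{Introduction}

Many algorithms for analysing polynomial programs compute an ascending chain of ideals and stop when the chain does \cite{MOS04,BDSW17}. Hilbert's basis theorem guarantees that this happens, but does not say when. Seidenberg \cite{Sei71} showed that the length of a chain in $d$ variables is bounded once its $i$-th ideal is required to have generators of degree at most $f(i)$. The maximal length $L(d,f)$ is now known to be Ackermannian \cite{MS92,FFSS11,LZC}.

Li et al.~\cite{LZC} brought this theory to bear on termination. They consider \emph{multi-path polynomial programs} (MPPs), which repeatedly choose one of the polynomial assignments $\bA_1,\ldots,\bA_l$ as long as an equation $G(\bx)=0$ holds. The non-terminating inputs are the common zeros of the chain
\[
J_0=\langle G\rangle,\qquad J_{n+1}=J_n+\prod_{a=1}^l\langle h\circ\bA_a\mid h\in J_n\rangle .
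\]
One of their algorithms waits until the zero sets of the $J_n$ become stationary. The other, much faster in their experiments, waits until the ideals do. Both are analysed by means of $L(d,f)$.

The chains that attain $L(d,f)$, however, are built by hand, one monomial at a time, whereas the chain of a program is produced by a fixed rule. This raises the question of whether the Ackermannian bound reflects the behaviour of programs at all. We know of no published primitive recursive bound for unrestricted assignments, even in the case $l=1$, where $J_n=\langle G,G\circ\bA,\ldots,G\circ\bA^n\rangle$.

In this article we answer the question, and we do so for the ideals themselves. Zero sets describe a program only when its values lie in a field or an integral domain. For a single path, the ideals also describe executions modulo $2^w$, or over any other commutative ring.

Our method is to execute the program on prime ideals. Along a path, the dimension of the current prime can only decrease. If the path is forced and the dimension stays constant for long, then the prime recurs. We show that the chain cannot keep growing at such a prime, although it may pause and resume several times. If instead the path often branches, then the ideals converge quickly in the adic topology of the prime. In both cases an effective form of the Artin--Rees lemma turns approximate equality of ideals into equality. Each dimension costs one exponential in each of the two arguments.

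Our main results are the following. The coefficients of the programs lie in a field or in $\Z$, unless stated otherwise.

\begin{itemize}
\item The chain $(J_n)$ of every MPP in $d$ variables is stationary after a number of steps bounded by a tower of height $2d+4$ (Theorem~\ref{thm:main}). A tower of height $\lfloor (d-1)/4\rfloor$ is needed already for one path (Proposition~\ref{prop:tower}).

\item For a polynomial map $\bA$ and a polynomial $G$ of degree at most $b$ in $d$ variables, over any commutative ring, $G\circ\bA^n$ lies in the ideal generated by $G,\ldots,G\circ\bA^{n-1}$. Here $n$ is a primitive recursive function of $d$ and $b$ alone (Theorem~\ref{thm:CH}).

\item The running time of an MPP on terminating inputs is bounded independently of the input and of the ring of values. The bound is a tower of height $d+2$ if there is one path, or if the ring is an integral domain. In general it is expressed through $L(d+2,f)$ (Theorem~\ref{thm:rings}). The general case has no primitive recursive bound: there are two-path programs with Ackermannian running time modulo a suitable squarefree integer (Theorem~\ref{thm:ack}).
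\end{itemize}

Thus Seidenberg's phenomenon does occur in the running time of programs, but it needs both nondeterminism and zero divisors.

\subsection{Related work}

The closest result is due to Novikov and Yakovenko \cite{NY99}; see also \cite{Yak01}. They observed that dynamically generated chains can be much shorter than arbitrary ones. They obtained an elementary bound for chains of ideals generated by a derivation, and a tower bound for chains of varieties generated by a \emph{dimension-preserving} polynomial map. We take from them the idea of following primary components dimension by dimension. Their argument needs the components that change to appear in order of decreasing dimension. This can fail when an assignment collapses a subvariety, for instance by resetting a variable.

Benedikt et al.~\cite{BDSW17} proved that zeroness of polynomial automata is Ackermann-complete. That problem asks whether \emph{all} paths satisfy an equation, and its chain has a sum where $(J_n)$ has a product. The lower bound uses several assignments. For one assignment the two chains coincide, and Clemente et al.~\cite{CDMP23} record that only the Ackermannian upper bound is known for zeroness. The same gap is noted for the computation of loop invariants in \cite{BMP24}.

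The use of one pigeonhole argument per level, at the price of one exponential each, appears in the work of Lagarias and Wang \cite{LW95} on products of Euclidean contractions and of Bouyer et al.~\cite{BMOSW12} on faulty channel machines. Lemma~\ref{lem:descent} and Theorem~\ref{thm:rings} follow this pattern. The multiplicities we use are those of Bayer and Mumford \cite{BM93}, and their use as a ranking function is a form of Gulliksen's ordinal length \cite{Gul73}. Our quantitative inputs are degree bounds from \cite{Dub90,STV95,Asc04}.

\medskip
The paper is organized as follows. Section~\ref{sec:overview} illustrates the problem on a small loop. Section~\ref{sec:pre} fixes notation and states the quoted results. Section~\ref{sec:mult} proves the effective Artin--Rees bound, and Section~\ref{sec:chain} bounds the length of the chain. Section~\ref{sec:rings} treats running times over commutative rings. Section~\ref{sec:ext} gives applications, and Section~\ref{sec:conc} concludes.

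\section{An overview example}\label{sec:overview}

\begin{exm}
Consider the single-path loop
\[
\textsc{while}\quad(x^2y^2z=0)\quad\{(x,y,z)\coloneqq(z,x,y);\}.
\]
Its chain is $J_0=\langle x^2y^2z\rangle$, $J_1=J_0+\langle x^2yz^2\rangle$ and $J_2=J_1+\langle xy^2z^2\rangle=J_3$.
\end{exm}

\begin{enumerate}
\item All these ideals have the radical $\langle xyz\rangle$. Over a field, an input that passes the guard once therefore passes it forever.

\item Modulo $4$ this is false. The input $(2,1,1)$ leads to $(1,2,1)$ and then to $(1,1,2)$, and the guard polynomial takes the values $0,0,2$. The equality $J_2=J_3$ says that three successful tests imply non-termination over every ring.

\item The assignment maps the plane $x=0$ to $y=0$, then to $z=0$, and then back. We view this as an execution $\langle x\rangle\to\langle y\rangle\to\langle z\rangle\to\langle x\rangle$ on prime ideals.

\item Localized at the prime $\langle x\rangle$, the chain reads $\langle x^2\rangle,\langle x^2\rangle,\langle x\rangle$. It pauses and then grows again, so a pause at one prime proves nothing.
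\end{enumerate}

Two quantities limit the local growth in this example. The prime returns after three steps, and the first ideal has multiplicity two there. In general we bound the period by counting associated primes. The room for growth is harder to bound, since many primes may be mapped onto the same cycle and some of them may be embedded. This is the purpose of Section~\ref{sec:mult}.

\section{Preliminaries}\label{sec:pre}

\subsection{Ideals, primes and multiplicities}

All rings are commutative with $1$; see \cite{Eis95} for standard facts. Throughout, $\Lambda$ is a field or $\Z$, and $R=\Lambda[x_1,\ldots,x_d]$ with $d\geq1$. Constants implied by $O(\cdot)$ are absolute. We put $\Theta\tow0=1$ and $\Theta\tow(j+1)=\Theta^{\Theta\tow j}$.

The \emph{size} of $h\in R$ is $\max\{2,\deg h\}$ if $\Lambda$ is a field. If $\Lambda=\Z$, it is $\max\{2,\deg h,\log_2\|h\|\}$, where $\|h\|$ is the sum of the absolute values of the coefficients. The size of a product is at most the sum of the sizes of its factors. An ideal \emph{has size at most $\delta$}, where $\delta\geq2$ is an integer, if it is generated by polynomials of size at most $\delta$.

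We say that an inclusion, equality or membership holds \emph{at} a prime $P$ if it holds after extension to the local ring $R_P$. We write $\dim P$ for the Krull dimension of $R/P$, so that $0\leq\dim P\leq d+1$. The ring $R_P$ is regular of dimension at most $d+1$, and hence
\begin{equation}\label{eq:length}
\operatorname{length}(R_P/P^ER_P)\leq E^{d+1}\qquad(E\geq1).
\end{equation}

For a finitely generated $R$-module $M$, let $m_P(M)$ be the length of the submodule of $M_P$ consisting of the elements killed by a power of $P$. It is finite, and it is positive exactly when $P$ is an associated prime of $M$. For $M'\subseteq M$ we have
\[
m_P(M')\leq m_P(M)\leq m_P(M')+m_P(M/M').
\]
For an ideal $I$ we put $\mu(I)\triangleq\sum_Pm_P(R/I)$. This bounds the number of associated primes of $R/I$. Every minimal prime of a quotient ideal $(I:h)$ is among them.

\subsection{Two degree bounds}

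For a prime $P$ of dimension $e$ in a polynomial ring over a field, $\deg P$ denotes $e!$ times the leading coefficient of its affine Hilbert polynomial.

\begin{thm}[\cite{Dub90,STV95}]\label{thm:adeg}
Let $\K$ be a field, and let $I\subseteq\K[x_1,\ldots,x_d]$ be generated in degree at most $\delta$, where $\delta\geq2$. Then
\[
\sum\nolimits_Pm_P(\K[\bx]/I)\deg P\leq\delta^{2^{O(d)}}.
\]
\end{thm}

The statement combines the cited results as follows. The sum is at most the arithmetic degree of the ideal obtained by homogenizing the generators. Passing to an initial ideal does not decrease the arithmetic degree \cite{STV95}. The initial ideal is generated in degree at most $\Delta=\delta^{2^{O(d)}}$ \cite{Dub90}. Its arithmetic degree is the number of its standard pairs \cite{STV95}, which is at most $(\Delta+1)^{d+1}$.

\begin{thm}[Aschenbrenner \cite{Asc04}]\label{thm:syz}
Let $f_1,\ldots,f_n\in\Z[x_1,\ldots,x_d]$ have degree at most $\delta$, where $\delta\geq2$. The module of solutions of $\sum_if_iy_i=0$ in $\Z[\bx]^n$ is generated by solutions of degree at most $\delta^{2^{O(d^2)}}$. The bound depends neither on $n$ nor on the coefficients.
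\end{thm}

\subsection{MPPs and their chains}

\begin{defn}[MPPs with Equality Guards \cite{LZC}]
An \emph{MPP over $\Lambda$} is a loop
\[
\textsc{while}\quad(G(\bx)=0\text{ for all }G\in\mathcal G)\quad
\{\bx\coloneqq\bA_1(\bx);\ \parallel\ \cdots\ \parallel\ \bx\coloneqq\bA_l(\bx);\},
\]
where $\mathcal G\subseteq R$ is finite, $\bA_a\in R^d$, and $\parallel$ is nondeterministic choice. We denote by $s\geq2$ an integer bound on the sizes of the polynomials that occur in it.
\end{defn}

Let $\Sigma=\{1,\ldots,l\}$. For a word $w=a_1\cdots a_n$ we put $\bA_w=\bA_{a_n}\circ\cdots\circ\bA_{a_1}$ and $\varphi_w(h)=h\circ\bA_w$, so that $\varphi_{uv}=\varphi_u\circ\varphi_v$. For an ideal $I$, the notation $\varphi_w(I)$ means the ideal generated by the image of $I$. We write $w_{\leq t}$ for $a_1\cdots a_t$ and $w(t,t']$ for $a_{t+1}\cdots a_{t'}$. With $\g=\langle\mathcal G\rangle$, the \emph{path ideal} of $w$ is
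\[
I_w\triangleq\sum_{t<|w|}\varphi_{w_{\leq t}}(\g),\qquad\text{so that}\qquad I_{uv}=I_u+\varphi_u(I_v).
\]

The program can be run with values in any $\Lambda$-algebra $B$. A finite word $w$ is an \emph{execution path} from $\bv\in B^d$ if $I_w$ vanishes at $\bv$. An infinite word is one if all its finite prefixes are. The input $\bv$ is \emph{terminating} if it has no infinite execution path.

\begin{defn}[Chain of an MPP]
The \emph{chain} of the program is given by
\begin{equation}\label{eq:chain}
J_0=\g,\qquad J_{n+1}=\g+\prod_{a\in\Sigma}\varphi_a(J_n).
\end{equation}
Its union is denoted by $J$. We let $\hat N$ be the least $n$ with $J_n=J$, and $N$ the least $n$ with $\sqrt{J_n}=\sqrt J$.
\end{defn}

By induction the chain is ascending, so \eqref{eq:chain} agrees with the recursion in the introduction. It becomes stationary as soon as two consecutive terms agree. Thus $\hat N$ is the index returned by the Gr\"obner basis algorithm of \cite{LZC}, and $N$ bounds the index returned by the other algorithm. Moreover,
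\begin{equation}\label{eq:fix}
J=\g+\prod_{a\in\Sigma}\varphi_a(J).
\end{equation}
Two further inductions on $n$ show that
\begin{gather}
J_n\subseteq I_w\quad\text{for all }w\in\Sigma^{n+1},\label{eq:below}\\
J_n\subseteq P\iff I_w\subseteq P\text{ for some }w\in\Sigma^{n+1}\qquad(P\text{ prime}).\label{eq:prime}
\end{gather}

\section{An effective Artin--Rees bound}\label{sec:mult}

We need to know how many associated primes an ideal has, and to what order a polynomial must be examined at these primes to see that it lies outside the ideal.

\begin{defn}[$E$-Bounded Ideal]\label{def:bounded}
An ideal $I\subseteq R$ is \emph{$E$-bounded} if
\begin{enumerate}
\item $\mu(I)\leq E$; and
\item for every $h\in R$ and every minimal prime $Q$ of $(I:h)$, we have $h\notin I+Q^E$ at $Q$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:mult}
There is an integer $c=2^{O(d^2)}$ such that every ideal $I$ of size at most $\delta$ has the following properties.
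\begin{enumerate}
\item $\mu(I)\leq\delta^c$.
\item Let $P$ be an associated prime of $R/I$, with $P\cap\Z\neq0$ if $\Lambda=\Z$. Then $P$ is a minimal prime of an ideal generated by at most $d+1$ polynomials of size at most $\delta^c$.
\end{enumerate}
\end{lem}

\begin{proof}
First let $\Lambda=\K$ be a field. Theorem~\ref{thm:adeg} bounds both $\mu(I)$ and $\deg P$. Renumber the variables so that $x_1,\ldots,x_e$ form a transcendence basis of $R/P$. For $i>e$, the prime $P\cap\K[x_1,\ldots,x_e,x_i]$ has height one, so it is generated by one polynomial $a_i$. The embedding $\K[x_1,\ldots,x_e,x_i]/\langle a_i\rangle\to R/P$ respects the filtrations by degree, and both rings have dimension $e$. Comparing Hilbert polynomials gives $\deg a_i\leq\deg P$. Every prime between $\langle a_{e+1},\ldots,a_d\rangle$ and $P$ has dimension $e$, and therefore equals $P$.

Now let $\Lambda=\Z$, let $f_1,\ldots,f_n$ be generators of $I$ of size at most $\delta$, and put $M=R/I$. The primes with $P\cap\Z=0$ contribute at most $\delta^{2^{O(d)}}$ to $\mu(I)$, by the case $\K=\Q$. By Theorem~\ref{thm:syz} there is $\delta_1=\delta^{2^{O(d^2)}}$ such that, for every integer $k\neq0$, the ideal $(I:k)$ is generated by polynomials $h$ satisfying
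\begin{equation}\label{eq:colon}
kh=\sum\nolimits_iy_if_i,\qquad\deg h\leq\delta_1,\quad\deg y_i\leq\delta_1 .
\end{equation}

We first bound the $\Z$-torsion of $M$, which equals $(I:k)/I$ for some $k$. Regard the products of the $f_i$ with the monomials of degree at most $\delta_1$ as integer vectors with at most $D=(\delta+\delta_1+1)^d$ coordinates. Choose a maximal linearly independent family of them, and let $\nu$ be a nonzero maximal minor of this family. Hadamard's inequality gives $\log_2|\nu|\leq\delta D$. Each $h$ in \eqref{eq:colon} is an integer vector in the rational span of the family, so $\nu h\in I$ by Cramer's rule. Thus $\nu$ kills the $\Z$-torsion of $M$.

Let $p$ be a prime number, let $p^j$ be the largest power of $p$ dividing $\nu$, and let $M'$ be the $p$-power torsion of $M$. Then $p^jM'=0$. It follows that $M'\cap p^jM=0$, so $M'$ embeds in $M/p^jM$. For $P\ni p$ we obtain
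\[
m_P(M)=m_P(M')\leq\sum_{i<j}m_P(p^iM/p^{i+1}M).
\]
The module $p^iM/p^{i+1}M$ is the quotient of $\F_p[\bx]$ by the image of $(I:p^i)$, which is generated in degree at most $\delta_1$. There are at most $\log_2|\nu|$ pairs $(p,i)$ to consider. Theorem~\ref{thm:adeg} over $\F_p$ now gives the first claim.

For an associated prime $P\ni p$, it also gives $\deg(P/pR)\leq\delta_1^{2^{O(d)}}$, and we have $p\leq|\nu|$. Construct the polynomials $a_i$ for $P/pR$ as above and lift their coefficients to $\{0,\ldots,p-1\}$. Together with $p$, they satisfy the second claim.
\end{proof}

\begin{lem}\label{lem:split}
Let $M=R/I$ and $a\in R$, and let $\Gamma\subseteq M$ consist of the elements killed by a power of $a$. Then $\Gamma\cap a^{\mu(I)}M=0$.
\end{lem}

\begin{proof}
Let $\Gamma'\subseteq\Gamma$ be a nonzero submodule, and let $P$ be minimal in its support. Then $a\in P$ and $\Gamma'_P$ has finite length. Nakayama's lemma gives $m_P(a\Gamma')<m_P(\Gamma')$, and no other multiplicity increases on passing to $a\Gamma'$. Since $\sum_Pm_P(\Gamma)\leq\mu(I)$, it follows that $a^{\mu(I)}\Gamma=0$. Finally, $a^{\mu(I)}y\in\Gamma$ implies $y\in\Gamma$, and hence $a^{\mu(I)}y=0$.
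\end{proof}

\begin{thm}\label{thm:AR}
There is a positive integer $\gamma=2^{O(d^3)}$, depending only on $d$, such that every ideal of $R$ of size at most $\delta$ is $\delta^\gamma$-bounded.
\end{thm}

\begin{proof}
Only the second condition of Definition~\ref{def:bounded} remains to be shown. Let $Q$ be a minimal prime of $(I:h)$. If $\Lambda=\Z$ and $Q\cap\Z=0$, then $R_Q$ is a localization of $\Q[\bx]$, and the claim reduces to the case $\Lambda=\Q$. So we may assume that Lemma~\ref{lem:mult} provides $a_1,\ldots,a_t$ of size at most $\delta^c$, with $t\leq d+1$, such that $Q$ is minimal over $\langle a_1,\ldots,a_t\rangle$. Put
\[
I^{(0)}=I,\qquad I^{(j)}=I^{(j-1)}+\bigl\langle a_j^{\,\mu(I^{(j-1)})}\bigr\rangle\quad(1\leq j\leq t).
\]
By Lemma~\ref{lem:mult} and induction, $I^{(j)}$ has size at most $\delta^{(2c)^j}$.

The image of $h$ in $(R/I)_Q$ is nonzero and is killed by a power of $Q$. Its image in $(R/I^{(j-1)})_Q$ is therefore killed by a power of $a_j$. If that image is nonzero, then so is the image in $(R/I^{(j)})_Q$, by Lemma~\ref{lem:split} localized at $Q$. Hence $h\notin I^{(t)}$ at $Q$.

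The module $(R/I^{(t)})_Q$ has finite length, at most $\mu(I^{(t)})\leq\delta^\gamma$ with $\gamma=c(2c)^{d+1}$. Thus $I+Q^{\delta^\gamma}\subseteq I^{(t)}$ at $Q$, and the claim follows.
\end{proof}

\section{Upper bound on the length of the chain of an MPP}\label{sec:chain}

Fix an MPP over $\Lambda$ and put
\begin{equation}\label{eq:theta}
q\triangleq l(s+1),\qquad E(n)\triangleq q^{\gamma(n+1)},\qquad\Theta\triangleq q^{(d+3)\gamma}.
\end{equation}
Each $\varphi_a$ multiplies sizes by at most $s+1$. So $J_n$ and the ideals $I_w$ with $|w|=n$ have size at most $q^{n+1}$. By Theorem~\ref{thm:AR}, they are $E(n)$-bounded.

\begin{thm}\label{thm:main}
Every MPP over a field or over $\Z$ satisfies
\[
\hat N<\Theta\tow(2d+4)\qquad\text{and}\qquad N<\Theta\tow(d+2).
\]
If $l=1$, then also $\hat N<\Theta\tow(d+2)$.
\end{thm}

Over a field, $\Theta$ depends only on $d$, $l$ and the degrees. The proof has three steps.
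\begin{itemize}
\item[(i)] Execute the program on primes, and describe $J$ along paths that offer no choice.
\item[(ii)] Show that the ideal of a long path without choices is locally equal to $J$.
\item[(iii)] Show that each choice improves the approximation of $J$ by one power of the prime.
\end{itemize}

\subsection{Execution on prime ideals}

For a prime $P$ and a word $w$, let $P\cdot w\triangleq\varphi_w^{-1}(P)$. This is a prime, and $(P\cdot u)\cdot v=P\cdot uv$. The map $\varphi_w$ induces a local homomorphism $R_{P\cdot w}\to R_P$. Consequently,
\begin{equation}\label{eq:transfer}
I\subseteq I'\text{ at }P\cdot w\quad\Longrightarrow\quad\varphi_w(I)\subseteq\varphi_w(I')\text{ at }P.
\end{equation}
It also embeds $R/(P\cdot w)$ in $R/P$. The dimension of these domains is their transcendence degree, increased by one if $\Lambda=\Z$ and the characteristic is zero. Hence
\begin{equation}\label{eq:dim}
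\dim(P\cdot w)\leq\dim P.
\end{equation}

Call $P$ \emph{divergent} if $J\subseteq P$. By \eqref{eq:prime} and K\"onig's lemma, this holds if and only if there is an infinite word all of whose finite prefixes $u$ satisfy $\g\subseteq P\cdot u$. By \eqref{eq:fix}, it also holds if and only if $\g\subseteq P$ and some $P\cdot a$ is divergent.

\begin{defn}[Forced Path]
A word $w=a_1\cdots a_n$ is \emph{forced} at $P$ if $P\cdot w_{\leq t}a$ is not divergent whenever $t<n$ and $a\neq a_{t+1}$. We denote by $F_w$ the set of primes $P$ such that $w$ is forced at $P$ and $I_w\neq J$ at $P$.
\end{defn}

The primes along a forced path need not be divergent themselves. If $l=1$, every word is forced at every prime. A word forced at $P$ is forced at every prime $Q\subseteq P$, since $Q\cdot u\subseteq P\cdot u$.

If $P\cdot a$ is not divergent, then $\varphi_a(J)$ is the unit ideal at $P$. Using \eqref{eq:fix} and \eqref{eq:transfer}, induction on $|w|$ gives
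\begin{equation}\label{eq:forced}
J=I_w+\varphi_w(J)\text{ at }P,\qquad\text{whenever $w$ is forced at $P$.}
\end{equation}

\begin{lem}\label{lem:F}
The sets $F_w$ have the following properties.
\begin{enumerate}
\item If $P\in F_w$, then $I_w\subseteq P$.
\item If $P\in F_{uvu'}$, then $P\cdot u\in F_v$.
\item Let $w$ be forced at $P$, and let $h\in R$ satisfy $h\in J$ and $h\notin I_w$ at $P$. Then there is an associated prime $Q\subseteq P$ of $R/I_w$ such that $Q\in F_w$ and $h\notin Q^{E(|w|)}$. Such an $h$ exists whenever $P\in F_w$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{eq:forced}, $I_w$ is strictly contained in $J$ at $P$. So it is not the unit ideal there.

(2) The word $v$ is forced at $P\cdot u$. Suppose that $I_v=J$ at $P\cdot u$. Then at $P$ we have
\[
J=I_u+\varphi_u(J)=I_u+\varphi_u(I_v)=I_{uv}\subseteq I_{uvu'}\subseteq J,
\]
which contradicts $P\in F_{uvu'}$.

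(3) We have $(I_w:h)\subseteq P$. Let $Q\subseteq P$ be a minimal prime of $(I_w:h)$. Then $w$ is forced at $Q$, and $h\in J$ and $h\notin I_w$ at $Q$. So $Q\in F_w$. Since $I_w$ is $E(|w|)$-bounded, $h\notin Q^{E(|w|)}$. The last assertion follows from the strict inclusion in (1).
\end{proof}

\subsection{Long forced paths}

The next lemma is the core of the proof.

\begin{lem}\label{lem:descent}
Let $T,k\geq0$. Suppose that $\dim(Q\cdot v)\leq k$ for all $v\in\Sigma^T$ and $Q\in F_v$. Put
\[
E=E(T),\qquad D=l^TE,\qquad\lambda=E^{d+1},\qquad T'=T+D(\lambda+1).
\]
Then $\dim(P\cdot w)\leq k-1$ for all $w\in\Sigma^{T'}$ and $P\in F_w$.
\end{lem}

\begin{proof}
Suppose that $|w|=T'$, $P\in F_w$ and $\dim(P\cdot w)\geq k$. Write $P_t=P\cdot w_{\leq t}$.

\emph{Step 1: a prime recurs.} Let $T\leq t\leq T'$ and $v=w(t-T,t]$. Lemma~\ref{lem:F}(2) gives $P_{t-T}\in F_v$. By the hypothesis and \eqref{eq:dim}, $\dim P_t=k$. If $Q\in F_v$ and $Q\subseteq P_{t-T}$, then $Q\cdot v\subseteq P_t$ and $\dim(Q\cdot v)\leq k$. A prime strictly contained in $P_t$ has dimension greater than $k$. Therefore
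\begin{equation}\label{eq:collapse}
Q\in F_v\ \text{ and }\ Q\subseteq P_{t-T}\quad\Longrightarrow\quad Q\cdot v=P_t .
\end{equation}
By Lemma~\ref{lem:F}(3), some associated prime of $R/I_v$ is such a $Q$. There are $l^T$ words $v$, each with at most $E$ associated primes. So $P_T,\ldots,P_{T+D}$ take at most $D$ values, and we can choose
\[
T\leq t_0<t_0+\rho\leq T+D\qquad\text{with}\qquad P_{t_0}=P_{t_0+\rho}\eqqcolon\eta .
\]

\emph{Step 2: the path is ultimately periodic.} Let $\xi=w(t_0,t_0+\rho]^\omega$ and $\sigma=w_{\leq t_0}\xi$. Every pair of a prime and a next letter that occurs along $\sigma$ from $P$ also occurs along $w$. Hence every finite prefix of $\sigma$ is forced at $P$. By Lemma~\ref{lem:F}(1), all primes along $\sigma$ contain $\g$, so they are all divergent. As $w$ is forced at $P$, the word $\sigma$ cannot branch off from $w$. Thus $w$ is a prefix of $\sigma$.

Put $H_m=I_{\sigma_{\leq m}}$. By \eqref{eq:forced}, $H_m\subseteq J$ at $P$ for all $m$. By \eqref{eq:below}, $J\subseteq H_m$ for large $m$. We shall prove that
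\begin{equation}\label{eq:goal}
H_{m+1}=H_m\text{ at }P\qquad\text{for all }m\geq T'.
\end{equation}
This gives $I_w=H_{T'}=J$ at $P$, contradicting $P\in F_w$.

\emph{Step 3: an approximate relation.} Fix $m\geq T'$. By \eqref{eq:length}, the ascending chain $(I_{\xi_{\leq i}}+\eta^E)_{i\geq0}$ increases strictly at most $\lambda$ times at $\eta$. There are $\lambda+1$ integers $i$ with $0\leq i<\rho(\lambda+1)$ and $i\equiv m-t_0\pmod\rho$. For one of them,
\[
I_{\xi_{\leq i+1}}\subseteq I_{\xi_{\leq i}}+\eta^E\text{ at }\eta .
\]
Let $u=\sigma_{\leq m-i}$. Since $m\geq T'\geq t_0+\rho(\lambda+1)$, we have $|u|\geq t_0$. Also $|u|\equiv t_0\pmod\rho$. Hence $P\cdot u=\eta$ and $\sigma=u\xi$. Applying \eqref{eq:transfer} and adding $I_u$, we obtain
\[
H_{m+1}\subseteq H_m+\varphi_u(\eta)^E\text{ at }P.
\]

\emph{Step 4: removing the error.} Let $g\in H_{m+1}$. By Step 3 we can write
\[
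cg=h'+h,\qquad c\in R\setminus P,\quad h'\in H_m,\quad h\in\varphi_u(\eta)^E .
\]
Then $h\in H_{m+1}$, so $h\in J$ at $P$. Suppose that $h\notin H_T$ at $P$. Lemma~\ref{lem:F}(3), applied to $w_{\leq T}$, gives a prime $Q\subseteq P$ with $Q\in F_{w_{\leq T}}$ and $h\notin Q^E$. By \eqref{eq:collapse} with $t=T$, we have $Q\cdot w_{\leq T}=P_T$. Since $w_{\leq T}$ is a prefix of $u$, it follows that $Q\cdot u=\eta$. So $\varphi_u(\eta)\subseteq Q$ and $h\in Q^E$, a contradiction.

Hence $h\in H_T\subseteq H_m$ at $P$, and so $g\in H_m$ at $P$. This proves \eqref{eq:goal}.
\end{proof}

\begin{prop}\label{prop:forced}
There is an integer $T_*$ with $1\leq T_*<\Theta\tow(d+2)$ such that the following hold for every word $w$ of length $T_*$ and every prime $P$.
\begin{enumerate}
\item If $w$ is forced at $P$, then $I_w=J$ at $P$.
\item If $I_w\subseteq P$, then $P$ is divergent.
\end{enumerate}
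\end{prop}

\begin{proof}
The hypothesis of Lemma~\ref{lem:descent} holds for $T=0$ and $k=d+1$. After $d+2$ applications we reach a length $T_*$ for which all $F_w$ are empty, since no prime has negative dimension. This proves (1). In each application $E\geq3l^T$ and $E\geq T+1$, so
\[
T'+1\leq E+\tfrac23E^{d+3}\leq E^{d+3}=\Theta^{T+1}.
\]
Hence $T_*+1\leq\Theta\tow(d+2)$.

For (2), suppose that $I_w\subseteq P$ and that $P$ is not divergent. If some $P\cdot w_{\leq t}a$ with $t<T_*$ were divergent, then so would be $P$, because the primes $P,\ldots,P\cdot w_{\leq t}$ contain $\g$. Thus $w$ is forced at $P$. But $J$ is the unit ideal at $P$ and $I_w$ is not, which contradicts (1).
\end{proof}

\subsection{Branching paths}

By Proposition~\ref{prop:forced}(2) and \eqref{eq:prime}, a prime that is not divergent does not contain $J_{T_*-1}$. The induction that gave \eqref{eq:forced} therefore also gives
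\begin{equation}\label{eq:forcedn}
J_{n+|w|}=I_w+\varphi_w(J_n)\text{ at }P,\qquad\text{whenever $n\geq T_*$ and $w$ is forced at $P$.}
\end{equation}

\begin{lem}\label{lem:adic}
For every prime $P$ and every $e\geq0$, we have $J\subseteq J_{(e+1)T_*}+P^e$ at $P$.
\end{lem}

\begin{proof}
We use induction on $e$, for all primes at once. The case $e=0$ is trivial. Assume the claim for $e$ and put $n=(e+1)T_*$. We must show that $J\subseteq J_{n+T_*}+P^{e+1}$ at $P$.

If $P$ is not divergent, then $J_{T_*}$ is the unit ideal at $P$. Otherwise let $w$ be a longest word of length at most $T_*$ such that $w$ is forced at $P$ and $P'=P\cdot w$ is divergent. If $|w|=T_*$, then $J=I_w\subseteq J_{n+T_*}$ at $P$, by Proposition~\ref{prop:forced}(1) and \eqref{eq:forcedn}.

Now let $|w|<T_*$. Some $P'\cdot a$ is divergent. If this held for only one letter $a$, we could extend $w$. So it holds for at least two letters, and for each of them $\varphi_a(J)\subseteq P'$.

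For every letter $a$, the induction hypothesis and $J_n\subseteq J$ give
\[
J=J_n+\bigl(J\cap(P'\cdot a)^e\bigr)\text{ at }P'\cdot a.
\]
By \eqref{eq:transfer}, we have $\varphi_a(J)=\varphi_a(J_n)+X_a$ at $P'$ for an ideal $X_a\subseteq\varphi_a(J)\cap(P')^e$. Expanding the product in \eqref{eq:fix}, we find that at $P'$
\[
J\subseteq J_{n+1}+\sum_aX_a\prod_{a'\neq a}\varphi_{a'}(J)\subseteq J_{n+1}+(P')^{e+1}.
\]
The second inclusion holds because each product over $a'\neq a$ has a factor contained in $P'$. Finally, \eqref{eq:forced}, \eqref{eq:transfer} and \eqref{eq:forcedn} give, at $P$,
\[
J\subseteq I_w+\varphi_w(J_{n+1})+P^{e+1}=J_{n+1+|w|}+P^{e+1}\subseteq J_{n+T_*}+P^{e+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every prime containing $J_{T_*-1}$ contains $J$, so $N<T_*$. If $l=1$, then $J_{T_*-1}=I_w$ for the unique word $w$ of length $T_*$. This word is forced everywhere, so $J_{T_*-1}=J$ at every prime, and $\hat N<T_*$.

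For general $l$, let $Z_n$ be the support of $J/J_n$. Let $n\geq T_*$, $E=E(n)$ and $n'=(E+1)T_*>n$. We claim that $Z_{n'}$ contains no minimal element $Q$ of $Z_n$.

Let $g\in J$. By Lemma~\ref{lem:adic}, $cg=h'+h$ with $c\notin Q$, $h'\in J_{n'}$ and $h\in Q^E$. Then $h\in J$, so every prime containing $(J_n:h)$ lies in $Z_n$. If $h\notin J_n$ at $Q$, then $Q$ is a minimal prime of $(J_n:h)$. This is impossible, since $J_n$ is $E$-bounded and $h\in Q^E$. Hence $g\in J_{n'}$ at $Q$, which proves the claim.

Since $Z_{n'}\subseteq Z_n$, passing from $n$ to $n'$ lowers the dimension of the support unless it is empty. Starting from $n=T_*$, the support is empty after $d+2$ such steps. In each step $n\leq E-1$, so
\[
n'+1\leq(E+1)n+1\leq E^2\leq\Theta^{n+1}.
\]
Therefore $\hat N+1\leq\Theta\tow(2d+4)$.
\end{proof}

\begin{rem}
The dependence on $l$ cannot be removed. Over $\Q$, take the guard $y=0$ and the assignments $(x,y)\coloneqq(x+1,x-a)$ for $1\leq a\leq l$. The input $(1,0)$ terminates and has an execution path of length $l+1$. So $N\geq l+1$, although there are two variables and all degrees are one. In particular, the control function used in \cite{LZC} must be allowed to depend on $l$.
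\end{rem}

\subsection{A tower is necessary}

A \emph{pulse train of period $m$} is the sequence $(\pi_t)_{t\geq1}$ with $\pi_t=1$ if $m$ divides $t$, and $\pi_t=0$ otherwise. Both of our lower bounds lengthen the period of a pulse train by means of the familiar identity
\begin{equation}\label{eq:dft}
\frac1m\sum_{i<m}u^i=\begin{cases}1&\text{if }u=1,\\0&\text{otherwise,}\end{cases}\qquad\text{for }u\in\C\text{ with }u^m=1.
\end{equation}

\begin{prop}\label{prop:tower}
For every $r\geq1$ there is a single-path MPP with integer coefficients, $4r+1$ variables and $s=O(r)$ such that $\hat N\geq N\geq(2\tow r)-1$, both over $\Z$ and over $\Q$.
\end{prop}

\begin{proof}
The variables are $\theta$ and $z_i,u_i,v_i,y_i$ for $1\leq i\leq r$. Define polynomials $G_0=1$ and $G_i=G_{i-1}\,\theta y_i(1+v_i)$. The guard is $G_r=0$. The assignment fixes $\theta$ and the $z_i$, and performs
\[
(u_i,v_i,y_i)\coloneqq(1-G_{i-1})\,\bigl(u_i,\,v_i^2,\,\theta y_i(1+v_i)\bigr)+G_{i-1}\,(z_iu_i,\,z_iu_i,\,1).
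\]
Let $m_0=1$ and $m_i=m_{i-1}2^{m_{i-1}}$. Start with $\theta=1/2$, with $y_i=1$, and with $z_i=u_i=v_i$ a primitive complex root of unity of order $2^{m_{i-1}}$.

We show by induction that the values of $G_i$ along the orbit form a pulse train of period $m_i$. Divide time into blocks of $m=m_{i-1}$ steps. In the $j$-th block $u_i=z_i^j$, and $v_i$ runs through $u_i,u_i^2,u_i^4,\ldots$. The value of $G_i$ is zero except possibly at the last step of the block, where it is
\[
\prod_{k<m}\frac{1+u_i^{2^k}}2=2^{-m}\sum_{k<2^m}u_i^k .
\]
By \eqref{eq:dft}, this is $1$ if $2^m$ divides $j$, and $0$ otherwise. The induction is complete.

The initial point is thus a zero of $J_{m_r-2}$ but not of $J_{m_r-1}$. Hence $N\geq m_r-1\geq(2\tow r)-1$.
\end{proof}

\section{Termination over commutative rings}\label{sec:rings}

\begin{defn}[Termination Threshold]
For an MPP over $\Lambda$ and a $\Lambda$-algebra $B$, the \emph{threshold} $\tau(B)$ is the supremum of the lengths of the execution paths from terminating inputs in $B^d$.
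\end{defn}

An execution path longer than $\tau(B)$ proves that its input is non-terminating. For $\Lambda=\Z$, every commutative ring is admissible as $B$. If $l\geq2$ and $B$ has zero divisors, the product in \eqref{eq:chain} may vanish at an input although none of its factors does. The chain $(J_n)$ then no longer describes the executions, and Theorem~\ref{thm:main} does not bound the threshold.

\subsection{Upper bounds}

Recall that $L(n,f)$ is the maximal length of a strictly ascending chain $I_1\subsetneq I_2\subsetneq\cdots$ in $\Q[x_1,\ldots,x_n]$ with $I_j$ generated in degree at most $f(j)$. With $E$ as in \eqref{eq:theta}, put
\[
W_1=1,\qquad W_{j+1}=(l^{W_j}+2)W_j,\qquad f(j)=E(W_j).
\]

\begin{thm}\label{thm:rings}
Consider an MPP over $\Lambda$, where $\Lambda$ is a field or $\Z$, and a $\Lambda$-algebra $B$.
\begin{enumerate}
\item If $l=1$, or if $B$ is an integral domain, then $\tau(B)<\Theta\tow(d+2)$.
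\item In all cases, $\tau(B)<2W_{L(d+2,f)+1}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $w$ be an execution path of length $T_*$ from $\bv$. If $l=1$, then $I_w=J$ contains every path ideal, so $\bv$ is non-terminating. If $B$ is a domain, then the polynomials vanishing at $\bv$ form a prime that contains $I_w$. This prime is divergent by Proposition~\ref{prop:forced}(2), so again $\bv$ is non-terminating.

(2) Let $w$ be an execution path of length $n$ from a terminating input $\bv$. Call a position $t$ \emph{$j$-good} if $t+W_j\leq n$ and the ideals $I_{w(t,t+W_i]}$, for $i=1,\ldots,j$, are strictly ascending. We claim that every interval $[t,t+W_j)$ with $t\geq0$ and $t+2W_j\leq n$ contains a $j$-good position. This is trivial for $j=1$.

Assume the claim for $j$, and let $t+2W_{j+1}\leq n$. Each of the first $l^{W_j}+1$ consecutive intervals of length $W_j$ from $t$ contains a $j$-good position. Two of these positions, $t_1<t_2$, are followed by the same word $u$ of length $W_j$. Let $v=w(t_1,t_2]$. Then $u$ is a prefix of $vu$, and $|vu|\leq W_{j+1}$.

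If $I_{vu}=I_u$, then $I_v\subseteq I_u$ and $\varphi_v(I_u)\subseteq I_u$. Hence $I_{v^k}\subseteq I_u$ for all $k$, and $w_{\leq t_1}v^\omega$ is an execution path from $\bv$. This is impossible. So
\[
I_u\subsetneq I_{vu}\subseteq I_{w(t_1,t_1+W_{j+1}]},
\]
and $t_1$ is $(j+1)$-good. This proves the claim.

If $n\geq2W_j$, we thus have a strictly ascending chain of $j$ ideals of $R$, the $i$-th of which satisfies $\mu\leq f(i)$. Attach to an ideal $I$ the vector $(\mu_{d+1},\ldots,\mu_0)$, where $\mu_k=\sum_{\dim P=k}m_P(R/I)$. Let $I\subsetneq I'$, and let $k$ be the dimension of the support of $I'/I$. The ideals agree at all primes of dimension greater than $k$. At a prime $P$ of dimension $k$, the module $(I'/I)_P$ has finite length, and
\[
m_P(R/I')=m_P(R/I)-\operatorname{length}(I'/I)_P .
\]
So the vector decreases lexicographically along our chain. Read as exponent vectors, we obtain $j$ monomials in $d+2$ variables. The $i$-th has degree at most $f(i)$, and none is divisible by an earlier one. Therefore $j\leq L(d+2,f)$.
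\end{proof}

\subsection{An Ackermannian lower bound}

Let $\Ack_0(m)=2m$ and $\Ack_{r+1}(m)=\Ack_r^{(m)}(1)$, where the superscript denotes iteration. The function $r\mapsto\Ack_r(3)$ eventually exceeds every primitive recursive function.

\begin{thm}\label{thm:ack}
For every $r\geq1$ there are an MPP over $\Z$ and a squarefree integer $n$ such that
\[
\tau(\Z/n\Z)\geq\Ack_r(3).
\]
The program has two paths, one guard equation, $O(r)$ variables and $s=O(r)$.
\end{thm}

Over a product of rings, a program runs independently in each factor, but all factors follow the same path. One factor can therefore send a bit to the others: the program guesses the bit, and the guard checks the guess in that factor. We use this to run a long cascade of copies of one device within the variables of a single copy.

\begin{defn}[Divider]
A \emph{divider of order $r$} has state variables $\bx$, an input bit $\pi$ and choice bits $\beta=(\beta_0,\ldots,\beta_r)$. The last bit $\beta_r$ is its \emph{output}. It is given by an update $\bA(\bx,\pi,\beta)$ and checks $C_0(\bx,\pi,\beta),\ldots,C_r(\bx,\pi,\beta)$, all polynomial with integer coefficients. A choice $\beta\in\{0,1\}^{r+1}$ is \emph{valid} if all checks vanish.

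The divider \emph{turns $m$ into $m'$} if there are $K\geq1$ and an initial state over the ring $\C^K$ with the following property. When the input is a pulse train of period $m$, every step has a valid choice, all valid choices give the same next state and the same output, and the outputs form a pulse train of period $m'$.
\end{defn}

Let $\Phi_0(m)=2m$ and $\Phi_{r+1}(m)=m^2\,\Phi_r^{(m)}(1)$. By induction, $\Phi_r(m)\geq\Ack_r(m)$ for all $m\geq1$.

\begin{lem}\label{lem:divider}
For every $r\geq0$ there is a divider $U_r$ of order $r$ that turns $m$ into $\Phi_r(m)$ for every $m\geq1$. It has $7r+1$ state variables, and its polynomials have size $O(r+1)$.
\end{lem}

\begin{proof}
The divider $U_0$ has one variable $x$, initially $0$. Its update is $x\coloneqq x+\pi-2\pi x$ and its check is $\beta_0-\pi x$. It passes on every second pulse.

Let $U_r$ have update $\bA$ and checks $C_0,\ldots,C_r$, and write $\beta=(\beta_0,\ldots,\beta_r)$. The divider $U_{r+1}$ has the further variables $z,\theta,\kappa,u,y,u',y'$ and the further choice bit $\beta_{r+1}$. We abbreviate
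\[
e=\pi\theta(yu+1),\qquad e'=\pi\theta(y'u'+1).
\]
The update fixes $z$ and $\theta$, and performs simultaneously
\begin{align*}
y&\coloneqq(1-\pi)(yu+1),&u&\coloneqq(1-\pi+\pi z)u,\\
y'&\coloneqq(1-\pi)(y'u'+1),&u'&\coloneqq(1-\pi+\pi z)u',\\
\bx&\coloneqq\bx+e\,(\bA(\bx,\kappa,\beta)-\bx),&\kappa&\coloneqq(1-\pi)\kappa+e'+(\pi-e')\beta_r .
\end{align*}
The checks are $e\,C_k(\bx,\kappa,\beta)$ for $0\leq k\leq r$, and $\beta_{r+1}-e'\beta_r$. The maximal size grows by at most a constant.

Fix $m\geq1$, and let $n_0=1$ and $n_i=\Phi_r(n_{i-1})$. For $1\leq i\leq m$, choose a ring $B_i=\C^{K_i}$ and an initial state with which $U_r$ turns $n_{i-1}$ into $n_i$. We call this \emph{copy $i$}. We run $U_{r+1}$ over $B=B_1\times\cdots\times B_m$. Initially, the component of $\bx$ in $B_i$ is the initial state of copy $i$. With $\zeta$ a primitive $m$-th root of unity, the other variables start from
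\[
z=u'=\zeta,\qquad\theta=1/m,\qquad\kappa=1,\qquad y=y'=0,\qquad u=(\zeta^{1-i})_{1\leq i\leq m}.
\]

Feed in a pulse train of period $m$, and divide time into blocks of $m$ steps. In the $j$-th block $u'=\zeta^j$, and the component of $u$ in $B_i$ is $\zeta^{j-i}$. At each step of the block but the last, $\pi=e=e'=0$. Then $\bx$ and $\kappa$ do not change, and the checks only require the output to be $0$.

At the last step, $yu+1=\sum_{k<m}u^k$, and similarly for $u'$. Write $j=(t-1)m+i$ with $1\leq i\leq m$. By \eqref{eq:dft}, the element $e$ is $1$ in $B_i$ and $0$ in the other factors. Likewise $e'=1$ if $i=m$, and $e'=0$ otherwise. So at this moment copy $i$ alone makes a step, its $t$-th, with input bit $\kappa$. The first $r+1$ checks say exactly that $\beta$ is valid for copy $i$. Afterwards $\kappa$ equals the output of copy $i$ if $i<m$, and equals $1$ if $i=m$.

It follows that copy $1$ always receives the input $1$, and that the $t$-th input of copy $i+1$ is the $t$-th output of copy $i$. By induction on $j$, the inputs of copy $i$ follow the pulse train of period $n_{i-1}$. Hence a valid choice always exists, and the next state and the output are determined. The output of $U_{r+1}$ at time $tm^2$ is the $t$-th output of copy $m$, and it is $0$ at all other times. Its period is $m^2n_m=\Phi_{r+1}(m)$.
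\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ack}]
We first turn $U_r$ into a two-path program. Add variables for $\beta_0,\ldots,\beta_r$, three variables whose cyclic rotation produces a pulse train of period $3$, and a variable $g$, initially $0$. The guard is $g=0$.

One step of $U_r$ is simulated by a round of $2r+4$ iterations. The first $r+1$ iterations set the bits $\beta_0,\ldots,\beta_r$ in turn, to $0$ on one path and to $1$ on the other. The next $r+2$ iterations assign to $g$ the values $C_0,\ldots,C_r$ and $\beta_r$ in turn. The last iteration performs the update of $U_r$ and advances the input train. To select these actions, we use $2r+4$ further variables, initially $(1,0,\ldots,0)$ and rotated in every iteration. Each assignment is the sum of the actions, each multiplied by its selector variable. There are $O(r)$ variables, and $s=O(r)$.

Start from the state over $\C^K$ with which $U_r$ turns $3$ into $\Phi_r(3)$. A round can be completed if and only if the chosen bits are valid and the output is $0$. So some execution completes $\Phi_r(3)-1$ rounds, and none completes $\Phi_r(3)$ rounds. The input is terminating, and it has an execution path of length at least $2(\Phi_r(3)-1)\geq\Ack_r(3)$.

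It remains to pass to $\Z/n\Z$. The input lies over $\mathcal O^K$, where $\mathcal O=\Z[\zeta_M,1/M]$ for some $M$ and a primitive $M$-th root of unity $\zeta_M$. For each of the infinitely many primes $p\equiv1\pmod M$ there is a homomorphism $\mathcal O\to\F_p$. A given nonzero element of $\mathcal O$ is mapped to zero for only finitely many $p$. The execution tree is finite, so only finitely many nonzero elements of $\mathcal O$ occur as coordinates of $g$. Choose distinct primes $p_1,\ldots,p_K$ whose homomorphisms map none of them to zero, and let $n=p_1\cdots p_K$. The resulting homomorphism
\[
\mathcal O^K\to\F_{p_1}\times\cdots\times\F_{p_K}\cong\Z/n\Z
\]
preserves the outcome of every test in the tree. The image of the input therefore has the same execution paths.
\end{proof}

By Theorem~\ref{thm:rings}(1), the thresholds of the same programs modulo any prime are bounded by a tower of height $O(r)$.

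\section{Extensions and applications}\label{sec:ext}

\subsection{Arbitrary coefficient rings}

For a linear map $\bA$ and a linear form $G$ over a commutative ring, the Cayley--Hamilton theorem expresses $G\circ\bA^d$ through $G,\ldots,G\circ\bA^{d-1}$. For polynomial maps we obtain the following.

\begin{thm}\label{thm:CH}
There is a primitive recursive function $n(d,b)$ with the following property. Let $B$ be any commutative ring, and let $G\in B[x_1,\ldots,x_d]$ and $\bA\in B[x_1,\ldots,x_d]^d$ have degree at most $b$. Then, with $n=n(d,b)$,
\[
G\circ\bA^n=\sum_{i<n}c_i\cdot(G\circ\bA^i)\qquad\text{for some }c_0,\ldots,c_{n-1}\in B[\bx].
\]
No elementary function has this property.
\end{thm}

\begin{proof}
Treat the $(d+1)\binom{d+b}d$ coefficients of $G$ and $\bA$ as further program variables, which the assignment leaves unchanged. This gives a single-path MPP over $\Z$ with $d'=d+(d+1)\binom{d+b}d$ variables and $s=d+b+1$. By Theorem~\ref{thm:main}, it satisfies the identity with $n=\Theta\tow(d'+2)$, where $\Theta$ is formed for this program. Now specialize the new variables to the given coefficients in $B$. The last assertion follows from Proposition~\ref{prop:tower}.
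\end{proof}

\subsection{Invariants and congruences}

Theorem~\ref{thm:CH} bounds the unrolling needed for invariant generation in a single-path loop of degree at most $b$. A polynomial of degree at most $b$ vanishes on a whole orbit if and only if it vanishes on the first $n(d,b)$ points. The same number of points serves for all congruence invariants at once.

\begin{cor}
Let $G$ and $\bA$ have integer coefficients and degree at most $b$, let $\bv\in\Z^d$, and put $u_t=G(\bA^t(\bv))$. Then the greatest common divisor of all the $u_t$ equals that of the first $n(d,b)$ terms.
\end{cor}

\begin{proof}
Evaluating the identity of Theorem~\ref{thm:CH} at $\bA^t(\bv)$ expresses $u_{t+n}$ as an integer combination of $u_t,\ldots,u_{t+n-1}$. The claim follows by induction on $t$.
\end{proof}

\subsection{Complexity of the decision procedures}

Let the coefficients be rational. Unfolding \eqref{eq:chain} up to the bound of Theorem~\ref{thm:main} gives generators of $J$. Gr\"obner bases, and the existence of real or complex zeros, can be computed in time elementary in the size of these generators. Hence $J$ can be computed, and termination can be decided on a given rational input or on all real or all complex inputs, in time bounded by an $O(d)$-fold exponential of the length of the program. These problems therefore lie in the class \textsc{Tower} of \cite{Sch16}, and they are elementary for each fixed $d$.

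\section{Conclusions}\label{sec:conc}

We proved that the chain of ideals of an MPP over a field or over $\Z$ is stationary after a tower of steps whose height is linear in the number of variables, and that a linear height is necessary. A tower also bounds the running time on terminating inputs, for one path over every ring and for any number of paths over integral domains. With two paths over the rings $\Z/n\Z$, no primitive recursive bound exists, and Seidenberg's length function provides the upper bound.

Two questions remain open. The first is the exact height of the tower for $\hat N$, which we have placed between about $d/4$ and $2d$. The second concerns machine integers. Over $\Z/2^w\Z$, Theorem~\ref{thm:rings} bounds the threshold independently of $w$, by a tower for one path and through $L(d+2,f)$ for several paths. Our lower bound uses idempotents, which these rings lack. We do not know whether multi-path programs over $\Z/2^w\Z$ admit a primitive recursive bound that is independent of $w$.

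\begin{thebibliography}{99}

\bibitem{Asc04} M.~Aschenbrenner, \emph{Ideal membership in polynomial rings over the integers}, J. Amer. Math. Soc., 17 (2004), pp.~407--441.

\bibitem{BMP24} E.~Bayarmagnai, F.~Mohammadi, and R.~Pr\'ebet, \emph{Algebraic and algorithmic methods for computing polynomial loop invariants}, arXiv:2412.14043.

\bibitem{BM93} D.~Bayer and D.~Mumford, \emph{What can be computed in algebraic geometry?}, in Computational Algebraic Geometry and Commutative Algebra, Cambridge University Press, 1993, pp.~1--48.

\bibitem{BDSW17} M.~Benedikt, T.~Duff, A.~Sharad, and J.~Worrell, \emph{Polynomial automata: Zeroness and applications}, in Proc. LICS, 2017.

\bibitem{BMOSW12} P.~Bouyer, N.~Markey, J.~Ouaknine, Ph.~Schnoebelen, and J.~Worrell, \emph{On termination and invariance for faulty channel machines}, Formal Aspects Comput., 24 (2012), pp.~595--607.

\bibitem{CDMP23} L.~Clemente, M.~Donten-Bury, F.~Mazowiecki, and M.~Pilipczuk, \emph{On rational recursive sequences}, in Proc. STACS, 2023; arXiv:2210.01635.

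\bibitem{Dub90} T.~W. Dub\'e, \emph{The structure of polynomial ideals and Gr\"obner bases}, SIAM J. Comput., 19 (1990), pp.~750--773.

\bibitem{Eis95} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

\bibitem{FFSS11} D.~Figueira, S.~Figueira, S.~Schmitz, and Ph.~Schnoebelen, \emph{Ackermannian and primitive-recursive bounds with Dickson's lemma}, in Proc. LICS, 2011, pp.~269--278.

\bibitem{Gul73} T.~H. Gulliksen, \emph{A theory of length for Noetherian modules}, J. Pure Appl. Algebra, 3 (1973), pp.~159--170.

\bibitem{LW95} J.~C. Lagarias and Y.~Wang, \emph{The finiteness conjecture for the generalized spectral radius of a set of matrices}, Linear Algebra Appl., 214 (1995), pp.~17--42.

\bibitem{LZC} Y.~Li, N.~Zhan, M.~Chen, H.~Lu, G.~Wu, and J.-P. Katoen, \emph{On termination of polynomial programs with equality conditions}, arXiv:1510.05201.

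\bibitem{MS92} G.~Moreno Soc\'{\i}as, \emph{Length of polynomial ascending chains and primitive recursiveness}, Math. Scand., 71 (1992), pp.~181--205.

\bibitem{MOS04} M.~M\"uller-Olm and H.~Seidl, \emph{Computing polynomial program invariants}, Inform. Process. Lett., 91 (2004), pp.~233--244.

\bibitem{NY99} D.~Novikov and S.~Yakovenko, \emph{Trajectories of polynomial vector fields and ascending chains of polynomial ideals}, Ann. Inst. Fourier, 49 (1999), pp.~563--609.

\bibitem{Sch16} S.~Schmitz, \emph{Complexity hierarchies beyond Elementary}, ACM Trans. Comput. Theory, 8 (2016); arXiv:1312.5686.

\bibitem{Sei71} A.~Seidenberg, \emph{On the length of a Hilbert ascending chain}, Proc. Amer. Math. Soc., 29 (1971), pp.~443--450.

\bibitem{STV95} B.~Sturmfels, N.~V. Trung, and W.~Vogel, \emph{Bounds on degrees of projective schemes}, Math. Ann., 302 (1995), pp.~417--432.

\bibitem{Yak01} S.~Yakovenko, \emph{Quantitative theory of ordinary differential equations and tangential Hilbert 16th problem}, arXiv:math/0104140.

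\end{thebibliography}

\end{document}
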